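# Every Continuous Shift-Equivariant Strict Mean Is a Consensus under Cognitive Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvim, Gaspar da Silva, Knight and Valencia extended the DeGroot model with cognitive biases. They proved that a strongly connected society reaches consensus if every bias is a continuous function in the receptive-resistant region $\mathbf R$. We determine which opinion it can agree on. Suppose that $n\ge2$ opinions are distributed among the agents in a fixed way. The consensus is then a continuous function of these opinions, it commutes with common shifts, and it lies strictly between the extremes unless they coincide. We prove the converse: *every* function with these three properties is exactly the consensus of one fixed graph with $3n+3$ agents, for suitable continuous biases in $\mathbf R$. For $n\geq3$, societies with only $n$ agents do not suffice. On graphs that need not be strongly connected, the initial opinions leading to consensus can form any closed shift-invariant set containing the unanimous profiles, and no other set. The construction embeds a Kolmogorov superposition in the dynamics.

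**Keywords:** Cognitive bias, Consensus, Multi-Agent Systems, Kolmogorov superposition

## 1 Introduction

Models of opinion formation in social networks address two basic questions: whether a group comes to agree, and what it agrees on. The DeGroot model [4] answers both. On a strongly connected aperiodic graph the agents reach consensus, and the consensus is a fixed weighted average of their initial opinions.

Alvim et al. [1] let each agent distort its disagreement with each of its influencers by a *bias function*. They singled out the region $\mathbf R$ of *receptive-resistant* reactions, in which an agent moves towards an influencer, but by less than the full disagreement. For continuous biases in $\mathbf R$, they proved that strongly connected societies reach consensus. They also proved that an arbitrary society does so exactly when its source components agree.

These theorems leave the second question open. One might hope to strengthen them by identifying a class of nonlinear averages to which the consensus must belong. The model seems restrictive enough for this. An agent stores one number, sees only differences, adds up its reactions to them, and follows the same rule forever.

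In this paper we show how far such a strengthening can go. We give $n\geq 2$ opinions to a society, allowing several agents to start from the same one, and regard the consensus as a function of these opinions. All biases below are continuous and in $\mathbf R$.

- The functions obtained from strongly connected societies are exactly the continuous strict means that commute with shifts. One graph with $3n+3$ agents, depending only on $n$, yields all of them as the biases vary.
- Additional agents are necessary. For $n\ge3$, an explicit symmetric mean of this kind is not the consensus of any strongly connected society with $n$ agents.
- For arbitrary graphs, the sets of initial opinions that lead to consensus are exactly the closed shift-invariant sets containing the unanimous profiles. One graph with $4n+4$ agents yields all of them.

Thus continuity, equivariance and strictness are all that the hypotheses of [1] imply about the agreed opinion as a function of the $n$ given ones. The construction uses the distinctive feature of that model, namely that every edge carries its own arbitrary continuous function of one variable.

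## 2 Consensus Rules under Cognitive Biases

### 2.1 Influence Graph and Bias Update

An *influence graph* $G=(A,E,I)$ is a finite directed graph with positive weights $I_{j,i}\le 1$ on its edges. Let $A_i=\{j:(j,i)\in E\}$ be the set of influencers of agent $i$, and let $\overline{I_{j,i}}=I_{j,i}/\sum_{k\in A_i}I_{k,i}$. A bias $\beta:[-1,1]\to[-1,1]$ is *in* $\mathbf R$ if $\beta(0)=0$ and $0<\beta(s)/s<1$ for $s\neq0$.

**Definition 1 (Society).** A *society* is an influence graph with a continuous bias $\beta_{i,j}$ in $\mathbf R$ for each edge $(j,i)$. Its state $B\in[0,1]^A$ evolves by $B^{t+1}=\mu(B^t)$, where
$$\mu(B)_i=B_i+\sum_{j\in A_i}\overline{I_{j,i}}\,\beta_{i,j}(B_j-B_i).$$
It *reaches consensus* from $B^0$ if all $B_i^t$ converge to one value.

A *source component* is a strongly connected component that no edge enters from outside. We use three results from [1].

- **(F1)** Always $\min B\le\mu(B)_i\le\max B$. In particular, the clamp in the general model of [1] is inactive (Prop. 1 and Lem. 1 there).
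- **(F2)** A strongly connected society reaches consensus from every state. If the state is not constant, then after finitely many steps its maximum has strictly decreased and its minimum has strictly increased (Th. 1 and Cor. 1).
- **(F3)** A society reaches consensus iff all its source components converge to the same value (Th. 2).

### 2.2 Seedings and Admissible Rules

Fix $n\geq2$. A *profile* is a vector $x\in[0,1]^n$. We write $\bar x$ for its arithmetic mean and $\operatorname{sp}(x)=\max x-\min x$ for its *spread*. A profile is *unanimous* if its spread is $0$.

**Definition 2 (Consensus Rule).** A *seeding* is a surjection $\tau:A\to\{1,\dots,n\}$. It assigns to a profile $x$ the initial state $B_i^0=x_{\tau(i)}$. The *consensus set* of a seeded society is the set of profiles from which it reaches consensus. If the society is strongly connected, its *consensus rule* maps each profile to the resulting consensus value.

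Seeding only copies opinions. It gives no agent a value computed from several of them.

**Definition 3 (Admissible Rule).** A function $f:[0,1]^n\to[0,1]$ is *admissible* if:

1. it is continuous;
2. it is *shift-equivariant*: $f(x+c\mathbf 1)=f(x)+c$ whenever both arguments are profiles;
3. it is a *strict mean*: $\min x\le f(x)\le\max x$, with both inequalities strict unless $x$ is unanimous.

**Example 1 (Some Admissible Rules).** The midrange $(\max x+\min x)/2$ is admissible, and so is $0.99\operatorname{median}(x)+0.01\,\bar x$. So is
$$f(x)=\bar x+\frac{(x_2-x_1)\,w(x_2-x_1)}{2n}$$
for any continuous $w:[-1,1]\to[-1,1]$. If $w$ is nowhere differentiable, this rule is not differentiable at any profile with $x_1\ne x_2$. If $w$ oscillates rapidly, raising an initial opinion can lower the outcome. ∎

## 3 Attainable Consensus

### 3.1 A Universal Influence Graph

**Definition 4 (The Graph $G_n$).** The graph $G_n$ has $N=3n+3$ agents: $n$ *speakers*, two *scouts*, and a *council* indexed by $K=\{-n,\dots,n\}$. Council member $0$ is the *chair*. All edges have weight $1$, and they are as follows.

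- Each speaker is influenced by the chair.
- Each scout is influenced by all speakers.
- Each council member is influenced by all other agents.

Speaker $j$ is seeded with $x_j$, and all other agents with $x_1$.

The graph $G_n$ is strongly connected.

### 3.2 Consensus Rules in Strongly Connected Graphs

**Theorem 1 (Consensus Rules).** *For $n\ge2$ and $f:[0,1]^n\to[0,1]$, the following are equivalent.*

1. *$f$ is the consensus rule of some seeded strongly connected society.*
2. *$f$ is admissible.*
3. *$f$ is the consensus rule of $G_n$ for some continuous biases in $\mathbf R$.*

The equality in (3) is exact and holds for all profiles, with one choice of biases. In particular, whatever a strongly connected society of any size does with $n$ opinions, $3n+3$ agents can reproduce its outcome. Before outlining the proof, we examine the two resources it uses.

*Additional Agents.* For $n=2$ none are needed. Two agents who influence each other can both jump to $f(x)$ in one step. This fails for every larger $n$.

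**Proposition 1 (Lower Bound).** *Let $n\geq3$ and $\nu(x)=\max(0,\operatorname{sp}(x)-\frac12)^2$. The admissible rule*
$$f(x)=(1-\nu(x))\,\bar x+\nu(x)\,\frac{\max x+\min x}{2}$$
*is not the consensus rule of any seeded strongly connected society with $n$ agents.*

Hence, for $n\ge 3$, the least size of a strongly connected graph that yields all admissible rules lies between $n+1$ and $3n+3$.

*Irregular Biases.* The biases in Theorem 1 are only asserted to be continuous. If a small error is allowed, polynomials suffice on the same graph.

**Corollary 1 (Polynomial Biases).** *Let $f$ be continuous and shift-equivariant, with $\min x\le f(x)\le\max x$. Then $f$ is a uniform limit of consensus rules of $G_n$ with polynomial biases in $\mathbf R$.*

### 3.3 Proof Outline of Theorem 1

The implication (3)⇒(1) is trivial, and (1)⇒(2) follows easily from (F1) and (F2). We outline (2)⇒(3). Complete proofs of all results are in the appendix.

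Kolmogorov's theorem [8] writes any continuous function on a cube as a sum of *outer* functions of one variable, each applied to a sum of *inner* functions of one variable. Two bias updates have a similar form. However, biases must lie in $\mathbf R$, they act again at every later step, and strong connectivity feeds the output back into the input. We therefore plan the entire infinite run first, and only afterwards find biases that produce it.

*Moving the speakers.* The speakers move slowly towards the chair, with a bias that is extremely flat at $0$. If the chair sits slightly above the midrange of the speakers, the top speaker moves far less than the bottom one, and vice versa. The plan keeps the chair slightly off the midrange, on the side of $f(x)$. The interval spanned by the speakers then shrinks to a point without ever losing $f(x)$ (Lemmas A.2 and A.3).

*Moving the chair.* The scouts track the largest and smallest speaker opinions. Listening to both scouts brings the chair close to the midrange, so only a small correction is needed to follow the plan. The council spreads out in an approximate arithmetic progression, whose step is large compared with this correction (Lemma A.4).

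*Computing the correction.* The council starts unanimous, so its internal edges are silent in the first step. In that step the edges from the speakers write inner functions of the profile into the council's opinions. From then on the internal edges serve as outer functions. For a generic small perturbation of the plan, each member can express any sufficiently small continuous function of the time and the profile through its disagreements with the other $2n$ members (Lemma A.5). Each member uses this to cancel its deviation from the perturbed plan exactly. The outer functions are dominated by a linear bias, so their sum with it stays in $\mathbf R$.

### 3.4 Consensus Sets in Arbitrary Graphs

By (F3), consensus on an arbitrary graph depends on whether the source components agree. Our second result shows that this criterion has essentially no further structure as a condition on initial opinions. Call $Z\subseteq[0,1]^n$ *shift-invariant* if it contains every profile of the form $x+c\mathbf 1$ with $x\in Z$.

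**Theorem 2 (Consensus Sets).** *Let $n\ge 2$. A set $Z\subseteq[0,1]^n$ is the consensus set of a seeded society iff it is closed, shift-invariant and contains the unanimous profiles. All such sets are obtained on one seeded, weakly connected graph with $4n+4$ agents and two source components.*

For DeGroot agents whose source components are aperiodic, the consensus set is cut out by linear equations. With biases in $\mathbf R$, consensus may instead occur exactly when $|x_1-x_2|$ lies in the Cantor set.

## 4 Concluding Remarks and Related Work

We characterized the consensus rules and consensus sets of societies with continuous receptive-resistant biases, when initial opinions may be shared by several agents. We do not know the exact number of agents required, or whether smooth biases can realize every admissible rule exactly. Our biases are in general not odd, and we claim no rate of convergence.

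The closest work is [1] and its continuations. Paz et al. [10] prove consensus for bias factors that depend on the whole state, and show that these give more update functions than disagreement biases do. The work [11] extends the source-component criterion to changing influence and partial synchrony. Those consensus theorems concern whether agreement occurs, whereas ours describe all its possible outcomes.

Protocols that agree on a prescribed function have been studied in control theory. Bauso et al. [2] and Cortés [3] design them for classes of nonlinear means. Sundaram and Hadjicostis [13] compute arbitrary functions from the recorded history of a linear iteration. Goldenbaum et al. [5] already apply superposition representations to consensus on general functions, with nodes that pre-process and post-process their values. In our setting there is no separate memory or processing stage. Every step of every agent is the same bias update.

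Lemma A.5 adapts the classical proof of Kolmogorov's theorem. Shifted grids and rationally independent values go back to [8], the category argument to Hedberg and Kahane [7], and versions for general spaces to Ostrand [9], Sternfeld [12] and, without compactness, Hattori [6]. We need a version with linear bounds at the origin for both inner and outer functions, valid at all times simultaneously, so we prove it in full.

## A Appendix

**Lemma A.1 (Necessity).** *The consensus value of a strongly connected society is an admissible function of its initial state. Hence every consensus rule is admissible.*

*Proof.* By (F1) and (F2), the value equals both $\inf_t\max\mu^t(B)$ and $\sup_t\min\mu^t(B)$. Since $\mu$ is continuous, the value is both upper and lower semicontinuous. It is shift-equivariant because the increments depend only on differences. It is a strict mean by (F1) and (F2). Composing with a seeding preserves all three properties, because seedings are surjective. ∎

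**Remark A.1 (Normalization).** Until Theorem 1 is proved, fix an admissible $f$. Unanimous profiles need no attention. Shifting all opinions by $-x_1$, we work on
$$D=\{x\in\mathbb R^n:\ x_1=0,\ 0<\operatorname{sp}(x)\le1\},$$
to which $f$ extends continuously by equivariance. Scouts and council members now start at $0$. For $0<s\le1$ let
$$\delta(s)=\min_{x\in D,\ \operatorname{sp}(x)\ge s}\ \min\{\max x-f(x),\ f(x)-\min x\}.$$
By compactness, $0<\delta(s)\le\frac12$. The function $\delta$ is nondecreasing.

**Remark A.2 (Pulls and Constants).** A *pull* is a continuous function $\varphi$ on $[-1,1]$ with $\varphi(0)=0$ and $0<\varphi(s)/s<1/N$ for $s\ne0$. In $G_n$ we have $\overline{I_{j,i}}=1/|A_i|$, and $|A_i|\varphi$ is a continuous bias in $\mathbf R$. It therefore suffices to assign a pull to each edge, each agent moving by the sum of its pulls. Set
$$a=\frac1{2N},\quad b=\frac a{2n},\quad \lambda=(2n+3)a,\quad \gamma=\frac{ab}{32},\quad \varepsilon=\frac{a\gamma}{6n^2},\quad \theta=\frac{a\varepsilon}8,\quad \rho=1-\frac\gamma3 .$$
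Note that $\lambda<\frac12$. Fix an integer $T\ge1$ with $(1-a)^{T-1}\le\gamma/2$.

**Lemma A.2 (Speaker Pull).** *There is an odd, increasing, $\varepsilon$-Lipschitz pull $\psi$ such that, for $0<s\le1$,*
$$\psi(s)\le\frac{\delta(s)}{2T+2},\qquad \psi(\rho s)\le\frac{\delta(s)}2\,\psi(s).$$

*Proof.* Choose positive numbers $v_0,v_1,\dots$ successively so that
$$v_i\le\min\Big\{\varepsilon(1-\rho)\rho^i,\ \frac{\delta(\rho^{i+1})}{2T+2}\Big\},\qquad v_{i+1}\le\frac{\delta(\rho^{i+1})}2\,v_i .$$
Put $\psi(\rho^i)=v_i$ and $\psi(0)=0$, interpolate linearly between consecutive powers of $\rho$, and extend oddly. All slopes lie in $(0,\varepsilon]$.

Let $s\in[\rho^{i+1},\rho^i]$, so that $\delta(s)\ge\delta(\rho^{i+1})$. The first inequality follows from $\psi(s)\le v_i$. For the second, $\psi(s)$ is a convex combination of $v_i,v_{i+1}$, and $\psi(\rho s)$ is the same combination of $v_{i+1},v_{i+2}$. Both $v_{i+1}/v_i$ and $v_{i+2}/v_{i+1}$ are at most $\delta(s)/2$. ∎

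**Remark A.3 (The Planned Run).** Let $\varphi^+(s)=as$ for $s\ge0$ and $\varphi^+(s)=\varepsilon s$ for $s\le0$. Let $\varphi^-(s)=-\varphi^+(-s)$, so that $\varphi^-\le\varphi^+$.

For $x\in D$ we define speaker opinions $x_j^t$, scout opinions $p_t,q_t$, a chair opinion $z_t$, and a council spacing $r_t$. Write $M_t,m_t,S_t,c_t$ for the maximum, minimum, spread and midrange of $x_1^t,\dots,x_n^t$, and write $f$ for $f(x)$. Start from $x^0_j=x_j$ and $p_0=q_0=z_0=r_0=0$, and set
$$\begin{aligned}
x_j^{t+1}&=x_j^t+\psi(z_t-x_j^t),\\
p_{t+1}&=p_t+\textstyle\sum_j\varphi^+(x_j^t-p_t),\\
q_{t+1}&=q_t+\textstyle\sum_j\varphi^-(x_j^t-q_t),\\
r_{t+1}&=(1-\lambda)r_t+b(p_t-q_t)+\varepsilon\textstyle\sum_j|x_j^t-z_t|,\\
\hat z_{t+1}&=z_t+a(p_t+q_t-2z_t)+2n\varepsilon\textstyle\sum_j(x_j^t-z_t),\\
z_{t+1}&=\begin{cases}\hat z_{t+1}&\text{if }t<T,\\ c_{t+1}+\gamma(f-c_{t+1})&\text{if }t\ge T.\end{cases}
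\end{aligned}$$
The *correction* is $u_t=z_{t+1}-\hat z_{t+1}$. The next lemma shows that the arguments of $\psi$ stay in $[-1,1]$. All these quantities are then continuous in $x$.

**Lemma A.3 (The Target Is Never Lost).** *Let $\omega=\delta(S_0)/2$. For all $t\ge0$:*

(a) $m_t\le q_t\le p_t\le M_t$, $\ m_t\le z_t\le M_t$, *and* $\min\{M_t-f,\ f-m_t\}\ge\omega S_t$;

(b) $(1-\varepsilon)S_t\le S_{t+1}\le S_t-\psi(S_t/2)$ *and* $|c_{t+1}-c_t|\le\varepsilon S_t/2$.

*In particular, $S_t>0$, and every $x_j^t$ converges to $f(x)$.*

*Proof.* Part (a) holds at time $0$. Assume it holds up to time $t$. The map $s\mapsto s+\psi(z_t-s)$ is increasing, so
$$M_{t+1}=M_t-\psi(M_t-z_t),\qquad m_{t+1}=m_t+\psi(z_t-m_t).$$
The two arguments of $\psi$ are nonnegative and sum to $S_t$. This gives (b) at time $t$.

The expression for $p_{t+1}$ is increasing in $p_t$, because $na<1$. Hence
$$p_{t+1}\le M_t+\textstyle\sum_j\varphi^+(x_j^t-M_t)\le M_t-\varepsilon S_t\le M_{t+1}.$$
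Symmetrically, $q_{t+1}\ge m_{t+1}$. Monotonicity and $\varphi^-\le\varphi^+$ give $q_{t+1}\le p_{t+1}$. Likewise $\hat z_{t+1}$ is increasing in $z_t,p_t,q_t$. Replacing all three by $M_t$, or all three by $m_t$, shows that $m_{t+1}\le\hat z_{t+1}\le M_{t+1}$.

We now prove $M_{t+1}-f\ge\omega S_{t+1}$. The bound on $f-m_{t+1}$ is symmetric. There are three cases.

- If $t\le T$, then $M_{t+1}\ge M_0-(T+1)\psi(S_0)\ge f+2\omega-\omega$, and $S_{t+1}\le1$.
- If $t>T$ and $M_t-f\ge S_t/3$, then $M_{t+1}-f\ge(\frac13-\varepsilon)S_t\ge\omega S_{t+1}$, since $\omega\le\frac14$.
- If $t>T$ and $M_t-f<S_t/3$, then $z_t-c_t>\gamma S_t/6$. Thus $M_t-z_t\le\rho S_t/2$ and $z_t-m_t\ge S_t/2$. By Lemma A.2,
$$M_t-M_{t+1}\le\psi(\rho S_t/2)\le\omega\,\psi(S_t/2)\le\omega(S_t-S_{t+1}).$$
Subtract this from $M_t-f\ge\omega S_t$.

So $f\in[m_{t+1},M_{t+1}]$, and $z_{t+1}$ lies in this interval under either branch of its definition. This completes the induction. Finally, (b) forces $S_t\to0$. ∎

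**Remark A.4 (Times and Profiles).** Let $X=\{1,2,\dots\}\times D$, with distance $|t-t'|+\|x-x'\|_\infty$. Put $r(t,x)=r_t$ and $X_s=\{r\ge s\}$. Note that $r(1,x)=\varepsilon\sum_{j\ge2}|x_j|$.

**Lemma A.4 (The Correction Is Small).** *For $t\ge1$ we have $\varepsilon S_t\le r_t\le S_t$ and $|u_t|\le a r_t/8$. For every $s>0$, the set $X_s$ is compact.*

*Proof.* All $r_t$ are nonnegative, so $r_{t+1}\ge\varepsilon S_t\ge\varepsilon S_{t+1}$. If $r_t\le S_t$, then
$$r_{t+1}\le(1-\lambda+b+n\varepsilon)S_t\le(1-\varepsilon)S_t\le S_{t+1}.$$
If $r_t\ge s$, then $S_0\ge\dots\ge S_t\ge s$, so $t\,\psi(s/2)\le1$ by Lemma A.3(b). Thus $X_s$ is a closed subset of a compact set.

It remains to bound $u_t$, which vanishes for $t<T$. Put
$$\alpha_t=\max\{M_t-p_t,\ q_t-m_t\}/S_t\le1,\qquad \zeta_t=|z_t-c_t|/S_t\le\tfrac12 .$$
The top speaker pulls $p_t$ up by $a(M_t-p_t)$, and each other speaker pulls it down by at most $\varepsilon S_t$. The symmetric statement holds for $q_t$. Hence $\alpha_{t+1}S_{t+1}\le((1-a)\alpha_t+n\varepsilon)S_t$, and Lemma A.3(b) gives
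$$\alpha_{t+1}\le(1-a)\alpha_t+(n+1)\varepsilon.\tag{1}$$
Since $|p_t+q_t-2c_t|\le\alpha_tS_t$, we also have
$$|\hat z_{t+1}-c_t|\le\big((1-2a)\zeta_t+a\alpha_t+2n^2\varepsilon\big)S_t.\tag{2}$$
For $t<T$, inequality (2) and Lemma A.3(b) give $\zeta_{t+1}\le(1-2a)\zeta_t+a\alpha_t+(2n^2+1)\varepsilon$. Together with (1), this yields
$$\max(\alpha_{t+1},\zeta_{t+1})\le(1-a)\max(\alpha_t,\zeta_t)+3n^2\varepsilon\qquad(t<T).$$
Now $3n^2\varepsilon/a=\gamma/2$. By the choice of $T$, we obtain $\zeta_T\le\gamma$, and (1) gives $\alpha_t\le\gamma$ for all $t\ge T-1$. For $t>T$, the definition of $z_t$ gives $\zeta_t\le\gamma/2$.

Let $t\ge T$. By (2), $|\hat z_{t+1}-c_t|\le\gamma S_t$. Also $|z_{t+1}-c_t|\le(\gamma+\varepsilon)S_t/2\le\gamma S_t$. So $|u_t|\le2\gamma S_t$. On the other hand,
$$r_t\ge b(p_{t-1}-q_{t-1})\ge b(1-2\gamma)S_{t-1}\ge bS_t/2 .$$
Therefore $|u_t|\le4\gamma r_t/b=ar_t/8$. ∎

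**Lemma A.5 (Superposition with Linear Bounds).** *There are continuous functions $e_k:X\to\mathbb R$ and $\xi_{kj}:\mathbb R\to\mathbb R$, for $k\in K$ and $2\le j\le n$, with the following properties.*

(a) $e_0=0$, $\ |e_k|\le\theta r$, $\ |\xi_{kj}(s)|\le\theta\varepsilon|s|$, *and* $e_k(1,x)=\sum_{j\ge2}\xi_{kj}(x_j)$.

(b) *Put $V_{kl}=(l-k)r+e_l-e_k$. For every $k\in K$ and every continuous $h:X\to\mathbb R$ with $|h|\le r$, there are continuous $g_l:\mathbb R\to\mathbb R$, for $l\in K\setminus\{k\}$, such that*
$$|g_l(s)|\le|s|\qquad\text{and}\qquad h=\sum_{l\ne k}g_l\circ V_{kl}.$$

*Proof.* **Step 1: a generic choice.** Let $\mathcal P$ consist of the tuples of continuous functions $\xi_{kj}$ on $[-1,1]$ and $e_k$ on $X\cap\{t\ge2\}$ that satisfy $|\xi_{kj}(s)|\le\theta\varepsilon|s|/2$ and $|e_k|\le\theta r/2$. With the uniform metric, $\mathcal P$ is complete. We extend $e_k$ to $t=1$ by the formula in (a), which preserves the bound $\theta r/2$.

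Call a tuple *$(k,s)$-separating* if there are compact sets $C_l\subseteq X_s$, for $l\ne k$, such that:

- each point of $X_s$ is missing from at most $n-1$ of the $2n$ sets $C_l$;
- $V_{kl}$ takes different values at any two points of $C_l$ at distance at least $s$.

By compactness this is an open condition on $\mathcal P$. We show that it is dense. After an arbitrarily small change, a given tuple satisfies the defining bounds with some $\theta'<\theta$ in place of $\theta$, and all its $\xi$'s vanish near $0$.

Number the indices $l\ne k$ as $i(l)=0,\dots,2n-1$. For a small mesh $\eta\in(0,s)$, let $\Lambda_l$ be $\mathbb R$ with the open gaps
$$\eta\Big(d+\frac{i(l)}{2n},\ d+\frac{i(l)+1}{2n}\Big),\qquad d\in\mathbb Z,$$
removed. Gaps belonging to different $l$ are disjoint. Let
$$J_l=\{0\}\cup\{v:\ 0<|v|\le1,\ \log|v|\in\Lambda_l\}.$$
This closed set contains $\pm1$. Its components are $\{0\}$ and countably many closed intervals, of length less than $\eta$, which accumulate only at $0$.

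Let $C_l$ consist of the points $(t,x)\in X_s$ whose coordinates $x_2,\dots,x_n$ all lie in $J_l$ if $t=1$, and all lie in $\Lambda_l$ if $t\ge2$. Each coordinate excludes at most one $l$, so the first requirement holds. Fixing $t$ and the component containing each coordinate divides $C_l$ into *cells* of diameter less than $s$. For each $l\neq k$ we now modify $e_l$ and the $\xi_{lj}$ so that $V_{kl}$ is constant on each cell of $C_l$, with different values on different cells. This does not affect $V_{kl'}$ for $l'\neq l$.

At $t=1$ we have $V_{kl}(1,x)=\sum_{j\ge2}F_j(x_j)$, where
$$F_j(v)=(l-k)\varepsilon|v|+\xi_{lj}(v)-\xi_{kj}(v).$$
For each component $\Delta\ne\{0\}$ of $J_l$, pick $v_\Delta\in\Delta$ and a constant $\kappa_{j\Delta}$ within $\eta|v_\Delta|$ of $F_j(v_\Delta)$. Let $\tilde F_j$ equal $\kappa_{j\Delta}$ on $\Delta$, vanish at $0$, and be affine between consecutive components.

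For $v\ne0$, the value $\tilde F_j(v)$ is a convex combination of constants $\kappa_{j\Delta}$ with $|\log(v_\Delta/v)|\le2\eta$. On each side of $0$, the ratio $F_j(v)/|v|$ is constant near $0$, so it is a bounded, uniformly continuous function of $\log|v|$. Consequently
$$\sup_{v\ne0}|\tilde F_j(v)-F_j(v)|/|v|\to0\quad\text{as }\eta\to0 .$$
In particular $\tilde F_j$ is continuous at $0$. Add $\tilde F_j-F_j$ to $\xi_{lj}$.

At times $t\ge2$ there are finitely many cells $Q$, and they are disjoint and compact. Pick a constant $\kappa_Q$ within $\eta$ of a value of $V_{kl}$ on $Q$. By uniform continuity on $X_s$, the function equal to $\kappa_Q-V_{kl}$ on each $Q$ tends uniformly to $0$ as $\eta\to0$. By Tietze's theorem it extends to $X\cap\{t\geq2\}$ with the same bound, vanishing where $r\le s/2$. Add this extension to $e_l$.

For small $\eta$ the new tuple is close to the old one, and it lies in $\mathcal P$ because $\theta'<\theta$. The countably many constants $\kappa$ each range over an open interval, so we may choose them linearly independent over $\mathbb Q$. On different cells, $V_{kl}$ is the sum of different finite sets of these constants, and hence takes different values. This proves density.

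By Baire's theorem, some tuple is $(k,1/i)$-separating for all $k\in K$ and all integers $i\ge1$. Subtract $e_0$ from every $e_k$, and $\xi_{0j}$ from every $\xi_{kj}$. Extend the $\xi_{kj}$ by constants outside $[-1,1]$. This gives (a) and leaves the $V_{kl}$ unchanged.

For the rest of the proof, fix $k$ and put $Y_l=V_{kl}/(l-k)$. The bounds defining $\mathcal P$ give $|Y_l-r|\le\theta r$. Let $H=h/r$, so that $|H|\le1$.

**Step 2: approximation on a compact set.** We claim that for each compact $L\subseteq X$ there are continuous $\Psi_l:\mathbb R\to[-1,1]$ with
$$\Big|\frac1{2n}\sum_{l\ne k}\Psi_l(Y_l)-H\Big|\le1-\frac1n+\theta\quad\text{on }L.\tag{3}$$
Choose $s=1/i$ so small that $L\subseteq X_s$ and that $H$ differs by less than $\theta$ at any two points of $L$ at distance less than $s$. Take the corresponding sets $C_l$.

For each $v\in Y_l(C_l\cap L)$, pick $P_v\in C_l\cap L$ with $Y_l(P_v)=v$. The set of points of $C_l\cap L$ where $|H-H(P_v)|\ge\theta$ is compact, and by separation its image under $Y_l$ omits $v$. So this image misses an open interval around $v$. Combining the constants $H(P_v)$ by a partition of unity subordinate to these intervals gives $\Psi_l$ with $|\Psi_l(Y_l)-H|\le\theta$ on $C_l\cap L$.

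At any point of $L$, this estimate fails for at most $n-1$ indices, and for those the error is at most $2$. Averaging proves (3).

**Step 3: all scales at once.** For $i\in\mathbb Z$ let $\chi_i(v)=\max(0,1-|v-i|)$. These functions sum to $1$, and $\sum_i|\chi_i(v)-\chi_i(v')|\le2|v-v'|$. Apply Step 2 to each compact set $L_i=\{|\log r-i|\le1\}$, obtaining functions $\Psi_l^i$. Define
$$\hat g_l(v)=\frac v{2n}\sum_i\chi_i(\log v)\,\Psi^i_l(v)\quad(v>0),\qquad \hat g_l(v)=0\quad(v\le0).$$
These functions are continuous and satisfy $|\hat g_l(v)|\le|v|/(2n)$.

In $\sum_l\hat g_l(Y_l)$, replacing each leading factor $Y_l$ by $r$ costs at most $\theta r$ in total. Replacing each $\chi_i(\log Y_l)$ by $\chi_i(\log r)$ then costs at most $4\theta r$, since $|\log Y_l-\log r|\le2\theta$. What remains is $r$ times a convex combination of averages to which (3) applies. As $\theta\le1/(12n)$,
$$\Big|h-\sum_{l\ne k}\hat g_l(Y_l)\Big|\le\Big(1-\frac1n+6\theta\Big)r\le\Big(1-\frac1{2n}\Big)r .$$

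**Step 4: iteration.** Apply Step 3 to the remainder divided by $1-\frac1{2n}$, and repeat. For each $l$, the resulting series converges locally uniformly to a continuous function $\tilde g_l$ with
$$|\tilde g_l(v)|\le\frac{|v|}{2n}\sum_{i\ge0}\Big(1-\frac1{2n}\Big)^i=|v|,$$
and $h=\sum_l\tilde g_l(Y_l)$. Take $g_l(s)=\tilde g_l(s/(l-k))$. ∎

**Proof of Theorem 1.** By Lemma A.1, only (2)⇒(3) remains. Plan the opinion of council member $k$ as
$$y_k^0=0,\qquad y_k^t=z_t+kr_t+e_k(t,x)\quad(t\ge1).$$
Thus $y_0^t=z_t$, and $y_l^t-y_k^t=V_{kl}(t,x)$ for $t\geq1$. Put $\varphi_k(s)=2n\varepsilon s+k\varepsilon|s|$ and $\xi_{k1}=0$. Assign pulls as follows, where the functions $g_{kl}$ will satisfy $|g_{kl}(s)|\le|s|$.

| Agent | Influencer | Pull |
|---|---|---|
| speaker | chair | $\psi(s)$ |
| scout $p$ | each speaker | $\varphi^+(s)$ |
| scout $q$ | each speaker | $\varphi^-(s)$ |
| member $k$ | speaker $j$ | $\varphi_k(s)+\xi_{kj}(s)$ |
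| member $k$ | scout $p$ | $(a+kb)s$ |
| member $k$ | scout $q$ | $(a-kb)s$ |
| member $k$ | member $l$ | $as+\frac a2g_{kl}(s)$ |

In the fourth row, the ratio to $s$ lies in $[(n-1)\varepsilon,(3n+1)\varepsilon]$. In the last three rows it lies in $[a/2,3a/2]$. So all entries restrict to pulls on $[-1,1]$.

The planned speakers and scouts obey these pulls by definition. At time $0$ only the speakers pull on the council, and
$$\textstyle\sum_j(\varphi_k+\xi_{kj})(x_j)=z_1+kr_1+e_k(1,x)=y_k^1 .$$

For $t\ge1$, let $h_k(t,x)$ be $y_k^{t+1}-y_k^t$ minus the sum of the pulls on member $k$ in the planned state, with the terms $\frac a2g_{kl}$ omitted. This is a continuous function on $X$. We drop the index $t$ for quantities at time $t$, except that $x_j^t$ keeps it. Since $\sum_ly_l=(2n+1)z+\sum_le_l$,
$$\begin{aligned}
&y_k+(a+kb)(p-y_k)+(a-kb)(q-y_k)+a\textstyle\sum_l(y_l-y_k)\\
&\quad=z+a(p+q-2z)+k\big[(1-\lambda)r+b(p-q)\big]+(1-\lambda)e_k+a\textstyle\sum_le_l\\
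&\quad=\hat z_{t+1}+kr_{t+1}-\textstyle\sum_j\varphi_k(x_j^t-z)+(1-\lambda)e_k+a\sum_le_l .
\end{aligned}$$
Therefore
$$\begin{aligned}
h_k={}&u_t+e_k(t+1,x)+\textstyle\sum_j\big[\varphi_k(x_j^t-z)-\varphi_k(x_j^t-y_k)\big]\\
&-\Big[(1-\lambda)e_k+a\textstyle\sum_le_l+\sum_j\xi_{kj}(x_j^t-y_k)\Big].
\end{aligned}$$
Each of the four terms is at most $ar/8$ in absolute value:

- For the first, this is Lemma A.4.
- The second is at most $\theta r_{t+1}\le\theta S_t\le\theta r/\varepsilon=ar/8$.
- The function $\varphi_k$ is $3n\varepsilon$-Lipschitz and $|y_k-z|\le2nr$. So the third is at most $6n^3\varepsilon r=na\gamma r\le ar/8$.
- Since $1-\lambda+(2n+1)a\le1$, the fourth is at most $\theta r+n\theta\varepsilon(S_t+2nr)\le(n+2)\theta r\le ar/8$.

Hence $|2h_k/a|\le r$. Lemma A.5(b) provides continuous functions $g_{kl}$, with $|g_{kl}(s)|\le|s|$, such that
$$h_k(t,x)=\sum_{l\ne k}\frac a2\,g_{kl}(y_l^t-y_k^t)\qquad\text{for all }(t,x)\in X .$$
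With this choice the council also obeys the pulls at every step. By induction on $t$, the run of the society from any $x\in D$ is the planned run. By (F1), it only evaluates pulls on $[-1,1]$. The speakers converge to $f(x)$ by Lemma A.3, and by (F2) so do all agents. ∎

**Proof of Proposition 1.** The rule is admissible, being a convex combination of two admissible rules with continuous shift-invariant coefficients. Suppose that an $n$-agent society realizes it. The seeding is a bijection, which we may take to be the identity. Then $f(\mu(x))=f(x)$ for all $x$.

Since the biases are in $\mathbf R$, the value $\mu(x)_i$ is a convex combination that gives positive weight to $x_i$ and to every influencer's opinion different from $x_i$. Take $x^*=(\frac14,\frac34,\frac12,\dots,\frac12)$. Agent $2$ has an influencer other than itself, so all coordinates of $\mu(x^*)$ lie in $[\frac14,\frac34)$. By continuity, $\operatorname{sp}(\mu(x))<\frac12$ on a neighbourhood $U$ of $x^*$. We may assume that $x_1$ is the minimum and $x_2$ the maximum throughout $U$. On $U$,
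$$f(x)=f(\mu(x))=\frac1n\sum_i\mu(x)_i .$$
The right side is a sum of functions of at most two coordinates each. So its third mixed difference in $x_1,x_2,x_3$ vanishes on every box in $U$.

However, on the nonempty open set $U\cap\{x_2-x_1>\frac12\}$, the rule is the polynomial
$$\bar x+\big(x_2-x_1-\tfrac12\big)^2\Big(\frac{x_1+x_2}2-\bar x\Big),$$
whose derivative $\partial_1\partial_2\partial_3$ equals $2/n\ne0$. This is a contradiction. ∎

**Proof of Corollary 1.** Fix $\eta\in(0,1)$. The rule $(1-\eta)f+\eta\bar x$ is admissible and within $\eta$ of $f$. Realize it on $G_n$. By Dini's theorem there is a time $t$ at which the spread of the society is less than $\eta$ for all profiles.

Every continuous bias $\beta$ in $\mathbf R$ is a uniform limit of polynomial biases in $\mathbf R$. Indeed, replace $\beta(s)/s$ by its linear interpolant on a small interval around $0$. The result is a continuous function $[-1,1]\to(0,1)$. Approximate it by a polynomial with values in $(0,1)$, and multiply by $s$.

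Sufficiently close approximations change $\mu^t$ uniformly by less than $\eta$. By (F1), the new consensus rule is within $3\eta$ of $f$. ∎

**Proof of Theorem 2.** Each source component evolves on its own as a strongly connected society. By Lemma A.1, its limit is a continuous shift-equivariant function of the profile. By (F3), the consensus set is the set on which these finitely many functions coincide. It is therefore closed and shift-invariant, and it contains the unanimous profiles.

Conversely, let $Z$ have these properties, and put $d(x)=\min_{y\in Z}\operatorname{sp}(x-y)$. This function is continuous and shift-invariant. It satisfies $0\le d(x)\le\operatorname{sp}(x)$ and vanishes exactly on $Z$. Since $\max x-\bar x\ge\operatorname{sp}(x)/n$, the rule
$$f(x)=\bar x+\frac{d(x)}{2n}$$
is admissible.

As the first source component take $G_n$, with biases realizing $f$. As the second take a complete graph on $n$ agents, seeded with $x_1,\dots,x_n$, with unit weights and all biases equal to $s/2$. This component preserves its mean, so it converges to $\bar x$. Add one agent, seeded with $x_1$, who is influenced by one member of each component with bias $s/2$. By (F3), the resulting $4n+4$ agents reach consensus iff $f(x)=\bar x$, that is, iff $x\in Z$. ∎
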